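\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\id}{\mathrm{id}}
\newenvironment{proof}{\par\noindent\emph{Proof.} }{\hfill$\square$\par\medskip}

\title{On the critical order of drift in exponential stabilization of nonholonomic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An underactuated control-affine system with an unknown time-varying drift of size $O(\|x\|^p)$ is studied. The control vector fields are smooth, bracket generating, and linearly independent at the origin, which may be a singular point. Let $s$ be the degree of nonholonomy at the origin of the family formed by these fields and their first-order brackets. It is proved that a bounded feedback can exponentially stabilize the origin for all such drifts if and only if $p\ge s$. The number $s$ is always less than the degree of nonholonomy of the system and can be half of it. For $p>s$, the optimal order of the control effort is found. The critical order of the drift is also computed for every power decay rate faster than $1/t$, provided that $s\ge2$. In particular, the known cubic condition for a front-wheel drive car is replaced by a sharp quadratic one.
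\end{abstract}

\section{Introduction}

This paper asks how fast an unknown drift must vanish at the origin for a nonholonomic system to remain exponentially stabilizable by bounded controls.

Controllable systems without drift can be stabilized by time-periodic feedback~\cite{Cor92}. Exponential convergence is obtained with homogeneous feedback~\cite{MM97,MPS99} or with sampled oscillating controls~\cite{Zu16,GZ24}; see~\cite{ZG25,GHZ26} for recent results on classical solutions and faster rates. Errors in the control vector fields are treated in~\cite{MS99}, perturbed systems of special structure in~\cite{ZZJ23,LE26}, and a known drift entering the rank condition in~\cite{ZG19}.

The closest result is due to Grushkovskaya and Zuyev~\cite[Corollary~1]{GZ19}. If the brackets of length at most three span the state space, their sampled feedback gives exponential convergence for Lipschitz drifts with $\|g(t,x)\|\le M\|x\|^3$. For a system with degree of nonholonomy $r$, homogeneous stabilizers tolerate perturbations of higher order with respect to a dilation whose largest weight is $r$~\cite{Ros92,MM97}. This covers all drifts of order $p>r$. Both results point to $r$ as the critical order. We know of no general result below this order, and of no matching necessary condition.

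We show that the critical order is never $r$. For smooth bracket generating fields $f_1,\dots,f_m$ in $\R^n$, $m<n$, that are independent at the origin, it is the degree of nonholonomy $s$ of the family $\{f_i,[f_i,f_j]\}$, and $r/2\le s\le r-1$. The order $r$ is instead the threshold below which the control effort has a worse order than in the driftless case. We compute this order, and also the best power decay rate for $p<s$ as long as it is faster than $1/t$. The brackets need not have constant rank. Section~2 states the results, which are proved in Section~3 and applied to vehicle models in Section~4.

\section{Main results}
\subsection{Problem statement}
Let $D$ be $\R^n$ or an open ball centered at the origin. We study the system
\begin{equation}\label{sys}
\dot x=g(t,x)+\sum_{i=1}^m u_if_i(x),\qquad x\in D,\quad u\in\R^m,\quad m<n,
\end{equation}
with $f_i\in C^\infty(D;\R^n)$.

\begin{assumption}[Rank condition]
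The vectors $f_1(0),\dots,f_m(0)$ are linearly independent. The fields $f_i$ and their iterated Lie brackets span $\R^n$ at every point of $D$.
\end{assumption}

\begin{assumption}[Order of the drift]
The drift $g$ is measurable in $t$, continuous in $x$, and $\|g(t,x)\|\le M\|x\|^p$ for all $t\ge0$, $x\in D$.
\end{assumption}

For $p,M>0$, the set of such drifts is denoted by $\mathcal G(p,M)$. A feedback may depend on $p$ and $M$, but not on $g$. We fix any ball $B_\delta(0)$ of initial states whose closure lies in $D$.

\subsection{Notations and definitions}
Vector fields act on functions as derivations, $[X,Y]=XY-YX$, and $e^{tX}$ is the flow of $X$. The degree of nonholonomy of a family of fields is the least $k$ such that its brackets of length at most $k$ span $\R^n$ at the origin. Put
$$
V_1={\rm span}_{\R}\{f_i\},\qquad V_2={\rm span}_{\R}\{f_i,\,[f_i,f_j]\},
$$
and let $r$ and $s$ be the degrees of nonholonomy of $V_1$ and $V_2$, respectively.

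For a feedback $h(t,x)$, a \emph{classical solution} is a Carath\'eodory solution of~\eqref{sys} with $u(t)=h(t,x(t))$. As in~\cite{Zu16,GZ19}, a \emph{$\pi_\varepsilon$-solution} corresponds to $u(t)=h(t,x(j\varepsilon))$ for $j\varepsilon\le t<(j+1)\varepsilon$. Solutions need not be unique, and our estimates apply to all of them. We write $x^0=x(0)$ and measure the control effort by
$$
J(u)=\|u\|_{L^\infty(0,\infty)}+\|u\|_{L^1(0,\infty)}.
$$
The negative results exclude even the following weak property, in which the drift is known and no feedback is required.

\begin{definition}\label{def}
System~\eqref{sys} with a given drift is \emph{boundedly stabilizable with rate $\zeta(t)$} if there are $U,C>0$ such that to every $x^0$ near the origin one can assign a measurable control with $\|u(t)\|\le U$ and a corresponding solution so that
\begin{equation}\label{rate}
\|x(t)\|\le C\zeta(t)\ \text{ for all }t\ge0,\qquad \sup_{t\ge0}\|x(t)\|\to0\ \text{ as }x^0\to0.
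\end{equation}
\end{definition}

\subsection{Weighted Lie brackets}
Let $V=V_1$ and $b\in[0,1]$, or $V=V_2$ and $b\in(0,1]$. We use three kinds of \emph{letters}:
\begin{itemize}
\item a field $X\in V$, with weight $1$;
\item a nonzero field $X\in V$ such that $X(0)=0$, with weight $b$;
\item a field $[X,Y]$, where $X,Y\in V$, with weight $1+b$.
\end{itemize}
The second kind does not occur for $V_1$. A \emph{weighted bracket} is a letter or an iterated bracket of letters, and its weight is the sum of their weights. Let $W_1(b)$ and $W_2(b)$ be, for $V_1$ and $V_2$ respectively, the least $w$ such that the weighted brackets of weight at most $w$ span $\R^n$ at the origin. Then
$$
W_1(1)=r,\qquad W_1(0)=W_2(1)=s.
$$

All weights have the form $i+jb$ with integers $i,j\ge0$, and $j\le i$ for $V_1$. Locally in $b$, only finitely many of these forms are at most $r$. Hence $W_1$ and $W_2$ are locally minima of maxima of finitely many affine functions, and so are continuous.

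A bracket of the $f_i$ of length $l\ge2$ contains $k$ innermost brackets $[f_i,f_j]$, where $1\le k\le l/2$. Counting each as one letter gives it the weight $l-(1-b)k$. It follows that $W_1$ is strictly increasing and
\begin{equation}\label{W1}
\tfrac12(1+b)r\le W_1(b)\le r-1+b.
\end{equation}
In particular, $r/2\le s\le r-1$.

\subsection{Stabilization of system~\eqref{sys}}
The first theorem identifies the critical order.

\begin{theorem}\label{T1}
Let Assumption~1 hold, and let $p,M>0$.

{\rm(i)} If $p\ge s$, there are $\bar\varepsilon,C,\lambda>0$ with the following property. For each $\varepsilon\in(0,\bar\varepsilon]$ there is a time-periodic feedback $h$, smooth for $x\ne0$, with $h(t,0)=0$ and $\|h\|\le C/\varepsilon$, such that for every $g\in\mathcal G(p,M)$ all classical solutions with $x^0\in B_\delta(0)$ are defined for $t\ge0$ and satisfy
$$
\|x(t)\|\le C\|x^0\|^{1/s}e^{-\lambda t/\varepsilon}.
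$$
The same holds for $\pi_\varepsilon$-solutions, with another feedback.

{\rm(ii)} If $p<s$, there is a time-invariant $g\in\mathcal G(p,M)$, smooth for $x\neq0$, such that system~\eqref{sys} is not boundedly stabilizable with rate $e^{-\lambda t}$ for any $\lambda>0$.
\end{theorem}

Above the critical order the feedback can be made continuous, and the order of its effort is determined exactly.

\begin{theorem}\label{T2}
Let Assumption~1 hold, $p>s$, and $M>0$. Put $\bar p=\min\{p,r\}$, define $a\in(0,1]$ by $W_1(a)=\bar p$, and let $\theta=a/\bar p$.

{\rm(i)} Theorem~\ref{T1}(i) holds with $1/\bar p$ in place of $1/s$, and with continuous feedbacks that are $\theta$-H\"older in $x$. Moreover, $J(u)\le C_\varepsilon\|x^0\|^\theta$ along all these solutions.

{\rm(ii)} There are a time-invariant $g\in\mathcal G(p,M)$, a neighborhood $\Omega$ of the origin, a constant $c>0$, and points $x^0\ne0$ arbitrarily close to the origin such that $J(u)\ge c\|x^0\|^\theta$ whenever a solution from $x^0$ with control $u$ stays in $\Omega$ and tends to zero.
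\end{theorem}

By~\eqref{W1}, $\theta<1/r$ for $s<p<r$. This explains the cubic condition in~\cite{GZ19}: for $r=3$, no design that keeps the effort $O(\|x^0\|^{1/3})$ of those controls can tolerate all drifts of a lower order.

\begin{theorem}\label{T3}
Let Assumption~1 hold, $s\ge2$, $p,M>0$, and $\beta\in(0,1)$. Put
$$
p^*(\beta)=W_2(1-\beta)+\beta.
$$

{\rm(i)} If $p\ge p^*(\beta)$, there is a smooth bounded feedback, not periodic in time, such that all classical solutions with $x(0)\in B_\delta(0)$ satisfy~\eqref{rate} with $\zeta(t)=(1+t)^{-1/\beta}$, uniformly in $g\in\mathcal G(p,M)$.

{\rm(ii)} If $p<p^*(\beta)$, there is a time-invariant $g\in\mathcal G(p,M)$, smooth for $x\ne0$, such that system~\eqref{sys} is not boundedly stabilizable with this rate.
\end{theorem}

\section{Proofs of the main results}
We treat two cases together:
\begin{itemize}
\item[(A)] $V=V_1$, $b\in[0,1]$, $a=b$, $W=W_1(b)$;
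\item[(B)] $V=V_2$, $s\ge2$, $b=1-\beta\in(0,1)$, $a=-\beta$, $W=W_2(b)$.
\end{itemize}
The letters $C,c$ denote positive constants that may change from line to line.

\subsection{Privileged coordinates}
Let $V(0)=\{X(0):X\in V\}$ and $q=\dim V(0)$, so that $q<n$. A bracket of fields vanishing at the origin also vanishes there. Hence a weighted bracket whose value at the origin is not in $V(0)$ has weight at least $1+b$. Selecting in order of increasing weight, we find weighted brackets $X_1,\dots,X_n$, independent at the origin, with weights
$$
w_1=\dots=w_q=1,\qquad 1+b\le w_{q+1}\le\dots\le w_n=W.
$$
Here $X_i=f_i$ for $i\le m$, $X_i\in V$ for $i\le q$, and the value at $0$ of every weighted bracket of weight $w$ is a combination of the $X_j(0)$ with $w_j\le w$.

Define local coordinates $z$ by $x=e^{z_1X_1}\circ\dots\circ e^{z_nX_n}(0)$. For a smooth function $\varphi$,
$$
\partial_z^\alpha\varphi(0)=X^\alpha\varphi(0),\qquad X^\alpha:=X_n^{\alpha_n}\cdots X_1^{\alpha_1}.
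$$
Put $|\alpha|_w=\sum_j\alpha_jw_j$. We say that $\varphi$ has \emph{order at least $w$} if $\partial_z^\alpha\varphi(0)=0$ whenever $|\alpha|_w<w$.

After shrinking the chart, we extend it to a diffeomorphism $z:D\to\R^n$. To do so, identify $D$ with $\R^n$ and cut off the nonlinear part of the chart outside a sufficiently small ball. Let
$$
\Delta_\rho z=(\rho^{w_1}z_1,\dots,\rho^{w_n}z_n),
$$
and define $N(z)$ by $\|\Delta_{N(z)}^{-1}z\|=1$, $N(0)=0$. The function $N$ is continuous, smooth without critical points for $z\ne0$, and comparable to $\max_k|z_k|^{1/w_k}$. Also $N(\Delta_\rho z)=\rho N(z)$, and on bounded sets
\begin{equation}\label{norms}
c\|z\|\le N(z)\le C\|z\|^{1/W}.
\end{equation}
Fix $\rho_0$ such that $N\le\rho_0/2$ on $B_\delta(0)$. By Taylor's formula, if $\varphi$ has order at least $w$, then $\rho^{-w}\varphi\circ\Delta_\rho$ and its derivatives are bounded on compact sets, uniformly in $\rho\in(0,\rho_0]$.

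Part (a) of the next lemma is the classical property of privileged coordinates~\cite{Her91,Bel96}, with real weights. Part (b) is the additional estimate behind all our lower bounds.

\begin{lemma}\label{L1}
{\rm(a)} If $B$ is a weighted bracket of weight $w$, then $Bz_k$ has order at least $w_k-w$.

{\rm(b)} For $i\le m$ and $k>q$, we have $|f_iz_k|\le C\|z\|N(z)^{w_k-1-a}$ near the origin.
\end{lemma}
\begin{proof}
Call a product $B_1\cdots B_l$ of weighted brackets a \emph{word}, and give it the sum $w$ of their weights. We claim that $\varphi\mapsto B_1\cdots B_l\varphi(0)$ is a combination of the functionals $X^\alpha\varphi(0)$ with $|\alpha|_w\le w$. Use induction on $l$. Transposing adjacent factors changes a word by a shorter word of the same weight. The leftmost factor enters only through its value at $0$, so it can be replaced by a combination of the $X_j$ of no larger weight. Bringing each factor to the left, replacing it, and finally sorting the factors proves the claim. Consequently,
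\begin{equation}\label{kill}
\text{a word of weight less than }w_k\text{ annihilates }z_k\text{ at }0.
\end{equation}
Applying~\eqref{kill} to $X^\alpha B$ gives (a).

Let $k>q$. Call a word \emph{special} if it is $X_n^{\alpha_n}\cdots X_{q+1}^{\alpha_{q+1}}Y_1\cdots Y_l$, where $l\ge1$ and the $Y_j\in V$ have weight $1$. We claim that a special word of weight less than $w_k+1-b$ annihilates $z_k$ at $0$. Write each $Y_j$ as a combination of $X_1,\dots,X_q$ plus a field in $V$ vanishing at $0$. Terms containing such a field are covered by~\eqref{kill}, since it has weight $b$ instead of $1$. The terms produced by transposing two of $X_1,\dots,X_q$ are also covered, since their bracket has weight $1+b$ instead of $2$. What remains is a combination of sorted words $X^\gamma$ with $\gamma_j>0$ for some $j\le q$. For them $\partial^\gamma z_k=0$, which proves the claim.

Now suppose that $|\alpha|_w<w_k-a$. In case (A), $X^\alpha f_i$ is a special word of weight less than $w_k+1-b$. In case (B), move $f_i$ to the left past the factors $f_1,\dots,f_{i-1}$. This produces $X^{\alpha+e_i}$, which annihilates $z_k$ at $0$, and special words in which two factors are merged into one factor $[f_j,f_i]\in V$. Their weight is $|\alpha|_w<w_k+1-b$. In both cases $X^\alpha f_iz_k(0)=0$, so $f_iz_k$ has order at least $w_k-a$.

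By the definition of the chart, $f_i=\partial/\partial z_i$ where $z_1=\dots=z_m=0$, so $f_iz_k$ vanishes there. Its derivatives with respect to $z_1,\dots,z_m$ have order at least $w_k-1-a\ge0$. The mean value theorem gives (b).
\end{proof}

\subsection{Generation of weighted brackets}
All objects in this subsection depend on $\rho\in(0,\rho_0]$, and all constants are independent of $\rho$. In the variable $y=\Delta_\rho^{-1}z$, put $B^\rho=\rho^w\Delta_\rho^*B$ for a weighted bracket $B$ of weight $w$, where $*$ denotes pullback. For $X\in V$, put $\hat X=\rho\Delta_\rho^*X$. System~\eqref{sys} becomes
\begin{equation}\label{scaled}
\dot y=\rho^{-1}\sum_{i=1}^m u_i\hat f_i(y)+\tilde g(t,y),\qquad \|\tilde g\|\le CM\rho^{p-W}\ \text{ for }N(y)\le4.
\end{equation}

For a smooth map $\Phi(\tau,y)$ and a number $\sigma=\sigma(\rho)>0$, we write $\Phi=O(\sigma)$ if the following holds. For each compact $K$ there is $\tau_K>0$ such that $\Phi$ and each of its derivatives in $(\tau,y)$ are bounded on $[-\tau_K,\tau_K]\times K$ by constant multiples of $\sigma$. Lemma~\ref{L1}(a) gives $B^\rho=O(1)$.

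Call $\Phi$ \emph{tame} if $\Phi=O(1)$ and $\Phi(0,y)=y$. Flows of $O(1)$ fields over time $\tau$ are tame. So are inverses in $y$ of tame maps, and compositions of a bounded number of them. These maps change by $O(\sigma)$ if the fields or the factors do. We also need a fact about long compositions:
\begin{itemize}
\item[(R)] Let $\sigma$ be bounded, $\nu=\lceil1/\sigma\rceil$, and let $Q=\id+O(\sigma)$ be tame. Then the iterates $Q^j$, $j\le\nu$, are tame uniformly in $j$. If $\tilde Q$ is another such map and $Q-\tilde Q=O(\sigma\sigma')$, then $Q^\nu-\tilde Q^\nu=O(\sigma')$.
\end{itemize}
Indeed, each step moves a point by at most $C\sigma|\tau|$, so the iterates stay in a fixed compact set for small $\tau$. By the chain rule and induction on the order of differentiation, the norms $d_j$ of the derivatives of $Q^j$ of a given order satisfy $d_{j+1}\le(1+C\sigma)d_j+C\sigma$. Those of $Q^j-\tilde Q^j$ satisfy the same inequality with $C\sigma\sigma'$ as the last term. The discrete Gr\"onwall inequality proves (R).

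A \emph{maneuver} of length $\Lambda=\Lambda(\rho)$ is a composition $P$ of $\Lambda$ factors $e^{\gamma\tau^d\hat f_i}$, with uniformly bounded $\gamma\in\R$ and $d\in\{1,2,\dots\}$, whose initial partial compositions are uniformly tame. It \emph{realizes} a field $Z$ with order $k\ge1$ if
$$
P(\tau,y)=y+\tau^kZ(y)+\tau^{k+1}O(1).
$$
Since $P$ is tame, this is a condition on its Taylor coefficients at $\tau=0$ only.

\begin{lemma}\label{L2}
For every weighted bracket $B$, the field $B^\rho$ is realized by a maneuver of length at most $C\rho^{a-1}$.
\end{lemma}
\begin{proof}
Let $P$ and $Q$ realize $Z$ and $Z'$ with orders $k$ and $l$. Then $P^{-1}$ is a maneuver, because its partial compositions are those of $P$ composed with $P^{-1}$. It realizes $-Z$. The substitution $\tau\mapsto\gamma\tau^d$ gives a maneuver realizing $\gamma^kZ$ with order $kd$. If $k=l$, then $PQ$ realizes $Z+Z'$. Finally,
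$$
QP-PQ=\tau^{k+l}[Z,Z']+\tau^{k+l+1}O(1),
$$
so the commutator $Q^{-1}P^{-1}QP$ realizes $[Z,Z']$. Thus it suffices to treat letters.

Put $\sigma=\rho^{1-b}$. For $X,Y\in V$, regarding $[X,Y]$ as a letter of the third kind gives
\begin{equation}\label{comm}
[\hat X,\hat Y]=\sigma[X,Y]^\rho=O(\sigma).
\end{equation}
Since $\frac{d}{dt}(e^{t\hat X})^*\hat Y=(e^{t\hat X})^*[\hat X,\hat Y]$, we obtain
\begin{equation}\label{Ad}
(e^{\tau\hat X})^*\hat Y=\hat Y+O(\sigma),\qquad e^{\tau\hat X}e^{\tau\hat Y}=e^{\tau(\hat X+\hat Y)}+O(\sigma).
\end{equation}
For the second relation, note that $e^{t\hat X}e^{t\hat Y}$ is the flow of $\hat X+(e^{-t\hat X})^*\hat Y$. Similarly, differentiation in $t$ shows (cf.~\cite{RS07}) that $e^{-t\hat Y}e^{-\tau\hat X}e^{t\hat Y}e^{\tau\hat X}$ is the flow of the time-varying field
\begin{equation}\label{int}
\int_0^\tau(e^{t\hat Y})^*(e^{t'\hat X})^*[\hat X,\hat Y]\,dt'.
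\end{equation}

\emph{Step 1.} For every $X\in V$ there is a maneuver $P_X$ of length at most $C\rho^{a-b}$ that realizes $\hat X$ with order $2$ and satisfies
\begin{equation}\label{PX}
P_X=e^{\tau^2\hat X}+O(\sigma).
\end{equation}
By~\eqref{Ad} and the operations above, the fields with this property form a linear space. It contains each $f_i$, which settles case (A).

In case (B) we have $a-b=-1$, and it remains to consider $X=[f_i,f_j]$. Here $[\hat f_i,\hat f_j]=\rho\hat X$. Let $Q$ be the commutator of $e^{\tau\hat f_i}$ and $e^{\tau\hat f_j}$. By~\eqref{Ad}, the corresponding field~\eqref{int} is $\rho\tau\hat X+O(\rho\sigma)$. Hence $Q=e^{\rho\tau^2\hat X}+O(\rho\sigma)$. By (R) with $\nu=\lceil1/\rho\rceil$, the map $Q^\nu$ is a maneuver of length $4\nu$ and equals $e^{\nu\rho\tau^2\hat X}+O(\sigma)$. It realizes $\nu\rho\hat X$ with order $2$. Replacing $\tau$ by $\tau/\sqrt{\nu\rho}$ gives $P_X$.

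\emph{Step 2.} Letters of the first kind are covered by Step~1, because $b\le1$. Let $B$ be another letter. If $B=X$ is of the second kind, then $\hat X=\sigma B^\rho$, and we take $Q=P_X$. If $B=[X,Y]$ is of the third kind, we take the commutator of $P_X$ and $P_Y$ as $Q$. In both situations, \eqref{comm}, \eqref{int} and~\eqref{PX} show that $Q=\id+O(\sigma)$ and that $Q$ realizes $\sigma B^\rho$. By (R) with $\nu=\lceil1/\sigma\rceil$, the map $Q^\nu$ is a maneuver realizing $\nu\sigma B^\rho$. Its length is at most $C\rho^{a-b}/\sigma=C\rho^{a-1}$. Since $1\le\nu\sigma\le C$, rescaling $\tau$ completes the proof.
\end{proof}

\subsection{Control functions}
We first construct a feedback that acts at one scale. For classical solutions we invert a family of open-loop trajectories, an idea used by Coron~\cite{Cor95}.

\begin{lemma}\label{L3}
There are $L\in\mathbb N$ and $\eta,\mu_0,C>0$ with the following property. For any $\rho\in(0,\rho_0]$ and $T>0$ there is a smooth feedback $h_{\rho,T}(t,y)$, $t\in[0,LT]$, which vanishes for $t$ near $0$ and $LT$ and for $N(y)\notin[0.55,1.8]$, and satisfies
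\begin{equation}\label{hb}
\|h_{\rho,T}\|+\|\partial_yh_{\rho,T}\|\le C\rho^a/T.
\end{equation}
If $\mu:=MT\rho^{p-W}\le\mu_0$, then all classical solutions of~\eqref{scaled} with $N(y(0))\le3$ are defined on $[0,LT]$, and
\begin{itemize}
\item[{\rm(a)}] $|N(y(t))-N(y(0))|\le0.01$ for $t\in[0,LT]$;
\item[{\rm(b)}] $N(y(LT))\le N(y(0))+C\mu$ if $N(y(0))\ge1/2$;
\item[{\rm(c)}] $N(y(LT))\le N(y(0))-\eta$ if $2/3\le N(y(0))\le3/2$.
\end{itemize}
The same holds for $\pi_T$-solutions, with another feedback.
\end{lemma}
\begin{proof}
There are weighted brackets $B_1,\dots,B_L$ and $c_0>0$ such that
\begin{equation}\label{desc}
\min_j B_j^\rho N(y)\le-3c_0\quad\text{for }\tfrac12\le N(y)\le2,\ 0<\rho\le\rho_0.
\end{equation}
For small $\rho$, the fields $\pm X_k$ suffice. Indeed, $dN\ne0$, the $X_k^\rho$ are bounded, and their determinant is $\det(X_1,\dots,X_n)(\Delta_\rho y)$, which tends to $1$. For the remaining $\rho$, Assumption~1 and compactness supply finitely many further brackets. By Lemma~\ref{L2}, choose maneuvers $P_j$ realizing $B_j^\rho$ with a common order $k$.

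Take smooth functions $\chi,\psi:\R\to[0,1]$ such that $\chi=1$ on $[0.6,1.6]$, $\chi=0$ outside $[0.55,1.8]$, $\psi=1$ on $(-\infty,-2c_0]$, and $\psi=0$ on $[-c_0,\infty)$. For a small $\tau_0>0$, put
$$
\tau_j(y)=\tau_0\,\chi(N(y))\,\psi(B_j^\rho N(y)).
$$

Divide $[0,LT]$ into $L$ slots of length $T$. In the $j$th slot, measure time from its beginning. If $P_j$ has factors $e^{\gamma_l\tau^{d_l}\hat f_{i_l}}$, $l=1,\dots,\Lambda$, define
$$
v(t,\tau)=\frac{\rho\Lambda}{T}\sum_{l=1}^{\Lambda}\gamma_l\tau^{d_l}\,\omega\Big(\frac{\Lambda t}{T}-l+1\Big)e_{i_l},
$$
where $e_i$ is the $i$th unit vector and $\omega\in C_c^\infty(0,1)$ is nonnegative with integral $1$. The summands have disjoint supports, so $\|v\|+\|\partial_\tau v\|\le C\rho^a/T$. The flow $\Phi_t(\tau,y)$ of~\eqref{scaled} with $u=v(t,\tau)$ and $\tilde g=0$ is tame uniformly in $t$ and $T$, and $\Phi_T=P_j$.

The map $\Psi_t(y)=\Phi_t(\tau_j(y),y)$ is the identity outside the support of $\tau_j$, and $\|\Psi_t-\id\|_{C^1(\R^n)}\le C\tau_0$. For small $\tau_0$ it is therefore a diffeomorphism of $\R^n$ preserving this support. In the $j$th slot we set
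\begin{equation}\label{feedback}
h_{\rho,T}(t,y)=\begin{cases}
v\big(t,\tau_j(\Psi_t^{-1}(y))\big)&\text{for classical solutions},\\
v\big(t,\tau_j(y)\big)&\text{for }\pi_T\text{-solutions}.
\end{cases}
\end{equation}
The smoothness, the support properties and~\eqref{hb} follow. Since $B_j^\rho N\le-c_0$ where $\tau_j\neq0$, for small $\tau_0$ we also have
\begin{equation}\label{dec}
N(\Psi_T(y))\le N(y)-\tfrac12c_0\tau_j(y)^k.
\end{equation}

Let $y^*$ be the state at the beginning of the slot. For a classical solution, $\xi(t)=\Psi_t^{-1}(y(t))$ satisfies $\dot\xi=(D\Psi_t(\xi))^{-1}\tilde g$. For a $\pi_T$-solution, the same holds with $\Phi_t(\tau_j(y^*),\cdot)$ in place of $\Psi_t$. In either case, as long as $N(y(t))\le4$,
\begin{equation}\label{pert}
\|y(t)-\Psi_t(y^*)\|\le C\mu.
\end{equation}
Hence the state moves by at most $C(\tau_0+\mu)$ during all $L$ slots. For small $\tau_0$ and $\mu_0$, this keeps $N(y(t))<4$ and proves (a). The function $N$ is Lipschitz on $\{0.4\le N\le4\}$, so~\eqref{dec} and~\eqref{pert} give (b).

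For (c), choose $j$ by~\eqref{desc} at $y(0)$. The functions $B_j^\rho N$ are uniformly Lipschitz on the shell. Thus $\tau_j(y^*)=\tau_0$ in the $j$th slot, if $\tau_0$ and $\mu_0$ are small. The total decrease of $N$ is then at least $c_0\tau_0^k/2-C\mu$. Fix $\tau_0$, put $\eta=c_0\tau_0^k/4$, and decrease $\mu_0$ so that $C\mu_0\le\eta$.
\end{proof}

\subsection{Proof of Theorems~\ref{T1}(i) and~\ref{T2}(i)}
Use case (A), with $a=0$ for Theorem~\ref{T1} and with the given $a$ for Theorem~\ref{T2}. Then $W\le p$. Let $\rho_k=2^{-k}\rho_0$, $k\ge0$, and $T=\varepsilon$, so that $\mu\le CM\varepsilon$ at all scales. On $[0,L\varepsilon]$, put
$$
h(t,z)=\sum_{k\text{ even}}h_{\rho_k,\varepsilon}(t,\Delta_{\rho_k}^{-1}z).
$$
On $[L\varepsilon,2L\varepsilon]$, use the analogous sum over odd $k$, shifted in time. Extend $h$ periodically. The terms of each sum have disjoint supports. Therefore $h$ is smooth for $z\ne0$, and
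\begin{equation}\label{hN}
\|h(t,z)\|\le C\varepsilon^{-1}N(z)^a.
\end{equation}

Suppose that $0<N(z)\le\rho_0$ at the beginning of a half-period. Then $N(z)/\rho_k\in[1/2,2]$ for some $k$ of the active parity. For small $\varepsilon$, Lemma~\ref{L3}(a) keeps this ratio in $[0.49,2.01]$, where the other terms vanish. Thus $N$ varies by at most $2\%$ during the half-period. By (b), at its end $N$ has been multiplied by at most $1+C\varepsilon$.

If $0<N(z)\le\rho_0/2$ at the beginning of a period, choose $k$ with $N(z)/\rho_k\in[0.7,1.4]$. When this scale becomes active, the ratio lies in $[2/3,3/2]$, so (c) applies. Over the period, $N$ is multiplied by at most
$$
(1+C\varepsilon)(1-2\eta/3)\le1-\eta/3
$$
for small $\varepsilon$.

A solution starting at the origin stays there. Otherwise, within one half-period it would cross a gap $1.8<N/\rho_k<2.2$ under the action of the drift alone, which~\eqref{scaled} excludes for small $\varepsilon$. We conclude that
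$$
N(z(t))\le CN(z(0))e^{-\lambda t/\varepsilon}.
$$
With~\eqref{norms} and~\eqref{hN}, this gives
$$
\|x(t)\|\le C\|x^0\|^{1/W}e^{-\lambda t/\varepsilon},\qquad
\|u(t)\|\le C\varepsilon^{-1}\|x^0\|^{a/W}e^{-a\lambda t/\varepsilon}.
$$
These imply the stated estimates. If $a>0$, then $h$ is continuous by~\eqref{hN}. By~\eqref{hb}, the increment of its $k$th term between $z$ and $z'$ is at most
$$
C\varepsilon^{-1}\rho_k^a\min\{1,\rho_k^{-W}\|z-z'\|\}\le C\varepsilon^{-1}\|z-z'\|^{a/W}.
$$
At most two terms contribute, so $h$ is $\theta$-H\"older in the state. \hfill$\square$

\subsection{Proof of Theorem~\ref{T3}(i)}
Use case (B). Put $\vartheta=1-\min\{\eta,0.01\}$, $\rho_k=\vartheta^k\rho_0$, and $T_k=\varepsilon\rho_k^{-\beta}$. Apply the feedbacks $h_{\rho_k,T_k}$, $k=0,1,\dots$, one after another. By~\eqref{hb}, the resulting smooth feedback is bounded by $C/\varepsilon$. Since $p\ge W+\beta$, we can fix $\varepsilon$ so that $\mu=M\varepsilon\rho_k^{p-W-\beta}\le\mu_0$ for all $k$.

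Suppose that $N(z)\le\rho_k$ at the beginning of stage $k$. Then $N(z)\le1.01\rho_k$ during this stage and $N(z)\le\rho_{k+1}$ at its end. The latter follows from Lemma~\ref{L3}(c) if initially $N(z)\ge2\rho_k/3$, and from (a) otherwise. Stage $k$ ends at time $L\sum_{j\le k}T_j\le C\rho_k^{-\beta}$. Hence $\|x(t)\|\le C(1+t)^{-1/\beta}$.

On every bounded time interval, the feedback vanishes in a neighborhood of the origin. Also $\|g\|\le M\|x\|$ for $\|x\|\le1$, since $p\ge1+b+\beta=2$. By Gr\"onwall's inequality, $x(t)\to0$ uniformly on such an interval as $x^0\to0$. Together with the decay estimate, this proves the second part of~\eqref{rate}. \hfill$\square$

\subsection{Proof of the lower bounds}
We choose a drift with a sign-definite component and absorb the action of the controls into its integral. A similar principle underlies obstructions to small-time local controllability; see~\cite{BM22}.

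Let $\Omega$ be a small ball in the $z$-coordinates on which Lemma~\ref{L1}(b) holds. Put
\begin{equation}\label{bad}
g=\kappa\|z\|^p\,\partial/\partial z_n\quad\text{in }\Omega,
\end{equation}
and cut this field off smoothly outside $\Omega$. For small $\kappa>0$, it belongs to $\mathcal G(p,M)$.

\begin{lemma}\label{L4}
Suppose that a solution of~\eqref{sys}, \eqref{bad} with a bounded control starts at $z=(0,\dots,0,d)$, $d>0$, stays in $\Omega$, and tends to zero. In case {\rm(A)} with $a>0$ and $p=W$,
\begin{equation}\label{lowA}
J(u)\ge c\,d^{a/W}.
\end{equation}
In case {\rm(B)} with $p<W+\beta$,
\begin{equation}\label{lowB}
\|u\|_{L^\infty}\Big(\sup_{t\ge0}\|z(t)\|^{W+\beta-p}+\int_0^\infty\|z(t)\|^\beta dt\Big)\ge c.
\end{equation}
The constant $c>0$ does not depend on $d$, the control, or the solution.
\end{lemma}
\begin{proof}
Define the locally absolutely continuous functions
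$$
I(t)=d+\kappa\int_0^t\|z(t')\|^pdt',\qquad
E(t)=|z_n(t)-I(t)|+\sum_{q<k<n}|z_k(t)|^{W/w_k}.
$$
Then $E(0)=0$. The drift cancels in $z_n-I$ and does not enter the other equations. Thus Lemma~\ref{L1}(b) gives, almost everywhere,
\begin{equation}\label{E}
\dot E\le C\|u\|\,\|z\|\,N^{W-1-a}.
\end{equation}
If $E<I/2$ for all $t$, then $z_n\ge I/2\ge d/2$, contrary to convergence. Let $t_*$ be the first time at which $E=I/2$, and put $I_*=I(t_*)$. Since $w_k=1$ for $k\le q$,
\begin{equation}\label{NW}
N^W\le C(\|z\|^W+E+I)\le C(\|z\|^W+I_*)\quad\text{on }[0,t_*].
\end{equation}

In case (A), write $J=J(u)$. We have $J>0$ by~\eqref{E}, and may assume $J<\infty$. By~\eqref{norms}, \eqref{E} and Young's inequality, for each $\gamma>0$,
$$
\dot E\le C\|u\|N^{W-a}\le\frac{\|u\|}{J}\big(\gamma N^W+C_\gamma J^{W/a}\big).
$$
Both the essential supremum and the integral of $\|u\|/J$ are at most $1$. Integrating and using~\eqref{NW} with $p=W$, we get
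$$
I_*/2\le C\gamma(\kappa^{-1}+1)I_*+C_\gamma J^{W/a}.
$$
For a fixed small $\gamma$, this yields $d\le I_*\le CJ^{W/a}$, which is~\eqref{lowA}.

In case (B), the inequality $\|z\|^{1-\beta}\le CN^{1-\beta}$ and~\eqref{E}, \eqref{NW} give
$$
\dot E\le C\|u\|\,\|z\|^\beta N^W\le C\|u\|\big(\|z\|^{W+\beta}+\|z\|^\beta I_*\big).
$$
Integrate over $[0,t_*]$, use $\int_0^{t_*}\|z\|^pdt\le I_*/\kappa$, and divide by $I_*$. This proves~\eqref{lowB}.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{T3}(ii).} By continuity, $p<p^*(\beta')$ for some $\beta'\in(\beta,1)$. Take the drift~\eqref{bad} in case (B) with $\beta'$ in place of $\beta$. Suppose that Definition~\ref{def} holds with $\zeta(t)=(1+t)^{-1/\beta}$. The solutions from $z=(0,\dots,0,d)$ tend to zero uniformly as $d\to0$, so they stay in $\Omega$ for small $d$. The functions $\|z(t)\|^{\beta'}$ have the integrable majorant $C(1+t)^{-\beta'/\beta}$. Hence the left-hand side of~\eqref{lowB} tends to zero, a contradiction. \hfill$\square$

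\medskip
\noindent\emph{Proof of Theorem~\ref{T1}(ii).} Let $s\ge2$. Since $p^*(\beta)\to W_2(1)=s$ as $\beta\to0$, we have $p<p^*(\beta)$ for some $\beta$. An exponential rate implies every power rate, so Theorem~\ref{T3}(ii) applies.

If $s=1$, take a unit vector $e$ orthogonal to all $f_i(0)$, and put $g=M\|x\|^pe$. For $\|u\|\le U$,
$$
\tfrac{d}{dt}\langle e,x\rangle\ge M\|x\|^p-CU\|x\|\ge0
$$
near the origin, because $p<1$. A solution from $de$, $d>0$, that stays in this neighborhood cannot tend to zero. \hfill$\square$

\medskip
\noindent\emph{Proof of Theorem~\ref{T2}(ii).} For $p\le r$, the assertion is~\eqref{lowA}, since $d$ is comparable to $\|x^0\|$. For $p>r$, take $g=0$ and use case (A) with $a=1$. With $\rho=N(z)$, we have $f_iN(z)=\hat f_iN(\Delta_\rho^{-1}z)$, which is bounded near the origin. Thus a solution in $\Omega$ from $(0,\dots,0,d)$ that tends to zero requires $\|u\|_{L^1}\ge cN(z(0))=c\,d^{1/r}$. \hfill$\square$

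\section{Examples}
\subsection{Underwater vehicle and front-wheel drive car}
If $r\le3$, then $W_1(a)=r-1+a$, since this is the least weight of a bracket of length at least $r$. Therefore
$$
s=r-1,\qquad \theta=\frac{p-r+1}{p}\quad\text{for }r-1<p\le r.
$$
The underwater vehicle of~\cite[Section~4.1]{GZ19} has $r=2$, so its critical order is $1$. The car of~\cite[Section~4.2]{GZ19} is given by
$$
f_1=(\cos x_3\cos x_4,\ \sin x_3\cos x_4,\ \sin x_4,\ 0)^\top,\qquad f_2=(0,0,0,1)^\top,
$$
and has $r=3$. It is exponentially stabilizable by a bounded feedback for all drifts in $\mathcal G(2,M)$. For $2<p\le3$, the optimal effort has order $\|x^0\|^{1-2/p}$.

The obstruction for the car is explicit. The function $\varphi=x_2-x_1x_3$ satisfies $f_1\varphi=O(\|x\|^2)$ and $f_2\varphi=0$. Under the lateral drift $g=(0,M\|x\|^p,0,0)^\top$ with $p<2$, and with a fixed control bound, $\varphi$ is nondecreasing near the origin.

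\subsection{Trailers in a singular configuration}
For $n\ge5$, consider the control fields of the system
\begin{equation}\label{trailer}
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_k=x_1\cdots x_{k-2}\,u_2,\quad k=3,\dots,n.
\end{equation}
This is the Kumpera--Ruiz normal form of a unicycle towing $n-3$ trailers at its most singular configurations. The degree of nonholonomy there is known to be the Fibonacci number $\phi_n$, where $\phi_1=\phi_2=1$; see~\cite{Jean96,MZ01}. We claim that
\begin{equation}\label{fib}
W_1(b)=\phi_{n-1}+b\,\phi_{n-2},\qquad W_2(b)=\phi_{n-2}+b\,\phi_{n-3}.
\end{equation}

Put $Y_1=\partial_1$, $Y_n=\partial_n$, and $Y_j=\partial_j+x_{j-1}Y_{j+1}$ for $2\le j<n$. Then $f_1=Y_1$, $f_2=Y_2$, $[Y_{j-1},Y_j]=Y_{j+1}$, and $Y_j(0)=e_j$. Start a sequence of weights $w_j$ with $1,1,1+b$ for $V_1$, and with $1,1,1,1+b$ for $V_2={\rm span}\{Y_1,Y_2,Y_3\}$. Continue it by $w_j=w_{j-1}+w_{j-2}$. Each $Y_j$ is a weighted bracket of weight $w_j$, so $W\le w_n$.

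Conversely, give $x_j$ the degree $w_j$. The field $Y_3$ in the first case, and $Y_4$ in the second, is homogeneous of degree $-1-b$. Using the recursion for $Y_j$ and $[Y_1,Y_3]=0$, we see that each letter lowers degrees by at most its weight. Hence a bracket of weight less than $w_n$ has zero last component at the origin. Thus $W=w_n$, which is~\eqref{fib}.

Consequently,
$$
r=\phi_n,\qquad s=\phi_{n-1},\qquad p^*(\beta)=\phi_{n-1}-\beta(\phi_{n-3}-1).
$$
For three trailers ($n=6$), we have $r=8$, whereas the critical order is $5$. For $5<p\le8$, the optimal effort exponent is $(p-5)/(3p)$. For $4<p<5$, the best power decay that bounded controls can guarantee for all drifts is $t^{-1/(5-p)}$.

\subsection{A system with $s=r/2$}
For $k\ge1$, take the following fields in $\R^5$:
$$
f_1=\partial_1,\qquad f_2=\partial_2+x_1\partial_4,\qquad f_3=\partial_3+x_1x_4^{k-1}\partial_5.
$$
They are homogeneous of degree $-1$ for the weights $(1,1,1,2,2k)$, so $r\ge2k$. Since $[f_1,f_2]=\partial_4$ and $[f_1,f_3]=x_4^{k-1}\partial_5$, we have $s\le k$. By~\eqref{W1}, $r=2k$ and $s=k$.

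\section{Conclusions}
Under Assumption~1, the critical order of an unknown drift for exponential stabilization with bounded controls is the degree of nonholonomy of the first derived family. Two piecewise affine functions, computed from the brackets at the origin, give the optimal order of the effort and the thresholds for power rates faster than $1/t$. Slower rates are not covered. The control bound depends on $M$, and for $p<r$ the frequencies of the controls grow without bound as the state approaches the origin. We have not determined the critical order under an additional bound on $\dot u$.

\end{document}
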